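# Almost Global Convergence and Bias Runaway of the Unmodified $SO(3)$-MEKF: An Isotropy Criterion for Accurate Attitude Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the unmodified continuous-time multiplicative extended Kalman filter (MEKF) for attitude and gyro bias estimation on $SO(3)$. We assume noise-free matrix measurements, a constant bias, and process noise covariances that are multiples of the identity. Fix any positive bounds on the angular velocity and acceleration. For all sufficiently small measurement covariances, we prove that the filter converges almost globally along every motion within these bounds if and only if the measurement covariance is isotropic. In the isotropic case, the errors decay exponentially from an open, full-measure set of initial attitude estimates, bias estimates and covariance matrices. No curvature correction, bound on the initial bias error, or assumption on the Riccati solution is needed. In the anisotropic case, whatever the size of the covariance, there are arbitrarily slow smooth motions along which the bias error grows like $t^{2/3}$ from an open set of initial conditions.

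## I. Introduction

Spacecraft and aircraft determine their orientation by combining a biased rate gyro with an attitude sensor. The usual algorithm for this task is the multiplicative extended Kalman filter (MEKF) [1], [2]. Its gains come from a Riccati equation driven by the bias estimate, so a large estimation error alters the gains that are meant to remove it.

Fixed-gain observers have no such feedback, and the nonlinear complementary filter of Mahony et al. [3] converges almost globally. Jensen [4] carried this analysis over to the MEKF without bias and to the MEKF with frozen gains. He noted that the full filter falls outside his framework because its bias gain need not be positive definite. For filters that propagate a Riccati equation along their own estimate, the standard guarantees are local. This is the case for the extended Kalman filter [5], its invariant version [6], and recent Riccati observers for attitude and bias [7].

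Global guarantees have instead been obtained by changing the algorithm. One can leave the rotation group [8], [9], or linearize about an auxiliary observer, as in the multiplicative exogenous Kalman filter [10]. Closest to the present work, Aslam, Haydar and Akhtar [11] add curvature corrections to the MEKF with matrix measurements. They state an almost global result for the corrected filter, assuming that its Riccati solution stays uniformly bounded and positive definite. They know of only local guarantees for the uncorrected filter, although the two perform alike in their simulations, which use isotropic covariances. This raises the question of when the MEKF needs any correction.

We answer this question for accurate attitude sensors, in the setting of noise-free matrix measurements, constant bias and isotropic process noise covariances. The answer has two parts. Firstly, if the measurement covariance is isotropic and small enough for given bounds on angular velocity and acceleration, the unmodified MEKF converges from almost every initial state. To the best of our knowledge, this is the first almost global convergence theorem for the MEKF with both its bias estimate and its own Riccati equation. Secondly, any anisotropy of the measurement covariance allows an arbitrarily slow motion to drive the bias estimate to infinity from an open set of initial states.

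Section II collects notation, and Section III states the filtering problem. Section IV proves the convergence theorem. Section V proves the divergence theorem and combines the two. Three supporting propositions are proved in the Appendix.

## II. Preliminaries

For $x,y\in\mathbb R^3$, let $x^\times y=x\times y$, and let $\vee$ invert the cross operator. We write $[A,B]=AB-BA$, and $|\cdot|$ denotes the Euclidean or Frobenius norm. Derivatives of locally Lipschitz functions are understood almost everywhere.

For $R\in SO(3)$ with unit quaternion $\xi=(\eta,\varepsilon)\in S^3$, define
$$\psi(R)\triangleq\tfrac12(R-R^\top)^\vee=2\eta\varepsilon,\qquad \Psi(R)\triangleq\operatorname{tr}[I-R]=4|\varepsilon|^2.\tag{1}$$
For $b\in\mathbb R^3$, define
$$r\triangleq\sqrt{1+|b|^2},\qquad v\triangleq b/r,\qquad X\triangleq(I+b^\times)^{-1}.\tag{2}$$
The matrix $X$ has operator norm one, and
$$Xb=X^\top b=b,\qquad X^\top X=r^{-2}I+vv^\top.\tag{3}$$

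## III. Problem Formulation

The attitude $R$, the bias $\beta$ and the measurements $(\omega_m,Y)$ satisfy
$$\dot R=R\omega^\times,\qquad\dot\beta=0,\qquad\omega_m=\omega+\beta,\qquad Y=R.\tag{4}$$
Let $\mathcal M(\Omega,\Lambda)$ be the set of Lipschitz motions $\omega:[0,\infty)\to\mathbb R^3$ with $|\omega|\le\Omega$ and $|\dot\omega|\le\Lambda$.

We take the standard $SO(3)$-MEKF in the form given in [11]. With $\hat\omega=\omega_m-\hat\beta$ and $\psi=\psi(\hat R^\top Y)$, it reads
$$
\begin{aligned}
\dot{\hat R}&=\hat R(\hat\omega+G_q\psi)^\times,\qquad\dot{\hat\beta}=G_b\psi,\qquad
\begin{bmatrix}G_q\\G_b\end{bmatrix}=P\begin{bmatrix}I\\0\end{bmatrix}Q_3^{-1},\\
\dot P&=F_0P+PF_0^\top+\begin{bmatrix}q_1I&0\\0&q_2I\end{bmatrix}-P\begin{bmatrix}Q_3^{-1}&0\\0&0\end{bmatrix}P,\qquad
F_0=\begin{bmatrix}-\hat\omega^\times&-I\\0&0\end{bmatrix}.
\end{aligned}\tag{5}
$$
Here $q_1,q_2>0$, and $Q_3$ and $P(0)$ are symmetric positive definite. The Riccati equation preserves positive definiteness. Since $\frac{d}{dt}\operatorname{tr}P\le\operatorname{tr}P+3q_1+3q_2$ and $|\psi|\le1$, all solutions exist for $t\ge0$.

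The estimation errors are $\tilde R\triangleq\hat R^\top R$ and $\tilde\beta\triangleq\beta-\hat\beta$. We call the filter *almost globally convergent* along a motion if $(\tilde R,\tilde\beta)\to(I,0)$ for all initial states $(\hat R(0),\hat\beta(0),P(0))$ outside a set of measure zero.

Let $q_3$ be the largest eigenvalue of $Q_3$, and define
$$k\triangleq\sqrt{q_1/q_3},\qquad\mu\triangleq\sqrt{q_2q_3}/q_1,\qquad N\triangleq q_3Q_3^{-1}.\tag{6}$$
We introduce scaled variables by
$$\tilde\beta=kb,\qquad P=q_3\begin{bmatrix}kA&-k^2\mu K\\-k^2\mu K^\top&k^3\mu L\end{bmatrix},\tag{7}$$
and we rename $kt$ as $t$ and $\omega/k$ as $\omega$. With $w\triangleq\omega+b$, substitution in (4)–(5) gives
$$
\begin{aligned}
\dot{\tilde R}&=\tilde R\omega^\times-(w+AN\psi)^\times\tilde R,\qquad\dot b=\mu K^\top N\psi,\\
\dot A&=[A,w^\times]+\mu(K+K^\top)+I-ANA,\\
\dot K&=-(w^\times+AN)K+L,\\
\dot L&=\mu(I-K^\top NK).
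\end{aligned}\tag{8}
$$
All proofs use these units. The scaled covariance is
$$\mathcal P\triangleq\begin{bmatrix}A&-\mu K\\-\mu K^\top&\mu L\end{bmatrix}>0.$$

## IV. Isotropic Tuning and Stability Analysis

**Assumption 1.** We have $Q_3=q_3I$, the motion belongs to $\mathcal M(\Omega,\Lambda)$, and
$$\lambda^2\delta\le\delta_0,\qquad\text{where }\ \delta\triangleq\max\{\mu,\Omega/k\},\quad\lambda\triangleq1+\Lambda/k^2.\tag{9}$$

Here $\delta_0>0$ is a sufficiently small absolute constant, which is chosen last. In this section and the Appendix, $c$ denotes positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute. In particular, none of them depends on the size of $b$.

### A. Error Coordinates and Gain Bounds

Let $\xi=(\eta,\varepsilon)$ be a continuous quaternion for $\tilde R$, and let $\nu=b+A\psi$. From (8) with $N=I$,
$$\dot\eta=\tfrac12\varepsilon\cdot\nu,\qquad\dot\varepsilon=-\tfrac12\eta\nu-\tfrac12\nu\times\varepsilon-\omega\times\varepsilon,\tag{10}$$
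$$\dot\Psi=-2\psi\cdot b-2\psi^\top A\psi,\qquad\dot\psi=(\varepsilon\varepsilon^\top-\eta^2I+\eta\varepsilon^\times)\nu-\omega\times\psi.\tag{11}$$
We compare the gains $A$ and $K$ with their quasi-steady values by setting
$$E\triangleq A-I,\qquad Z\triangleq XL,\qquad D\triangleq K-Z.$$
These variables satisfy
$$
\begin{aligned}
\dot E&=[E,w^\times]-2E-E^2+\mu(K+K^\top),\\
\dot D+\dot Z=\dot K&=-(I+b^\times)D-(\omega^\times+E)K,\\
\dot Z&=\mu X\big(I-K^\top K-(K^\top\psi)^\times Z\big).
\end{aligned}\tag{12}
$$
By (3),
$$|Z|^2=|L|^2/r^2+|Lv|^2.\tag{13}$$

On average, isotropy aligns the innovation with the bias error. Consider an interval $[s,t]$ on which $E=O(\mu)$ and $K=O(1)$. There $\dot v=O(\mu)$, and $v$ is parallel to $b$, so (10) gives
$$\tfrac{d}{dt}(v\times\varepsilon)=-\tfrac12b\times(v\times\varepsilon)-\eta^2\,v\times\varepsilon+O(\delta).$$
Hence $\frac d{dt}|v\times\varepsilon|^2\le-\frac12|v\times\psi|^2+c\delta$. Integrating and using $2a\le\sqrt\delta+a^2/\sqrt\delta$, we obtain
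$$\int_s^t|v\times\psi|\le\delta^{-1/2}+c\sqrt\delta\,(t-s).\tag{14}$$

The next three propositions hold under Assumption 1 and are proved in the Appendix. The first replaces the customary hypothesis on the Riccati solution. Let $\Sigma=\operatorname{diag}(I,\mu I)$.

**Proposition 1.** *There are absolute constants $M,c_0$ with the following properties. Every solution satisfies, at some time $t_0$,*
$$|E|<M\mu,\qquad|K|<M,\qquad|Z|<M,\qquad\mathcal P>\tfrac12\Sigma.\tag{15}$$
*Whenever (15) holds at $t_0$, we have for all $t\ge t_0+\log(1/\delta)$*
$$|E|\le c_0\mu,\qquad|K|,|Z|\le c_0,\qquad|D|\le c_0\delta,\qquad\mathcal P\ge\tfrac12\Sigma.\tag{16}$$

We call a solution *regular from $T$* if (16) holds for all $t\ge T$. For such a solution, $L\ge I/2$, $|L|\le cr$ and $|Lv|\le c$. Moreover, $\dot b$ and $\dot L$ are $O(\mu)$, and (14) applies.

**Proposition 2.** *Every solution that is regular from $T$ satisfies*
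$$\limsup_{t\to\infty}\frac1t\int_T^t|\psi|^2\le c\lambda\sqrt\delta.\tag{17}$$

**Proposition 3.** *There is an absolute constant $b_0>0$ with the following property. If a solution is regular from $T$ and*
$$|b|<b_0,\qquad|\varepsilon|<\tfrac12\tag{18}$$
*at some time $t_1\ge T$, then $|\varepsilon|<\frac12$ thereafter and $(\varepsilon,b)\to0$ exponentially.*

### B. Filter Convergence

**Theorem 1.** *Consider the system (4) and the filter (5). There is an absolute constant $\delta_0>0$ such that, under Assumption 1, the initial states $(\hat R(0),\hat\beta(0),P(0))$ for which $(\tilde R,\tilde\beta)\to(I,0)$ form an open set whose complement has measure zero. For each such state the convergence is exponential, and there are $\underline p,\overline p>0$ with $\underline pI\le P(t)\le\overline pI$ for all $t\ge0$.*

*Proof.* By Propositions 1 and 3, a solution converges if and only if it satisfies (15) at some $t_0$ and (18) at some $t_1\ge t_0+\log(1/\delta)$. These conditions are open in the initial state, and they imply exponential convergence. The bounds on $P$ then follow from (13), (16) and the boundedness of $b$.

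It remains to show that the other solutions form a null set. We work on the double cover, with $\xi$ in place of $\tilde R$. For an integer $T\ge0$, let $\mathcal N_T$ be the closed set of states at time $T$ whose solutions are regular from $T$ and never satisfy (18) afterwards. Every nonconvergent solution passes through some $\mathcal N_T$ at time $T$. The flow from time $0$ to time $T$ is a diffeomorphism onto its image, so it suffices to prove that $\mathcal N_T$ is null.

*Step 1: Solutions from $\mathcal N_T$ spend most of their time near half-turn errors.* Along such a solution, $|\varepsilon|<\frac12$ implies $|b|\ge b_0$. Fix a smooth function $\chi$ equal to one on $[0,\frac1{16}]$ and zero on $[\frac15,1]$. Set
$$F=\chi(|\varepsilon|^2)\,\frac{\psi\cdot b}{|b|^2},$$
with $F=0$ where $\chi$ vanishes. Then $|F|\le c$, and $|\dot F|\le c$ because $|\dot\xi|\le c(1+|b|)$. There are three cases.

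- If $|\varepsilon|\le\frac14$, then (11) gives $\dot F\le-\frac78+c|\psi|$.
- If $\frac14\le|\varepsilon|\le\frac12$, then $|\psi|\ge\frac14$.
- If $|\varepsilon|\ge\frac12$, then $\dot F=0$ and $\eta^2\le|\psi|$.

In each case $\eta^2+2\dot F\le c|\psi|$, so $\int_s^t\eta^2\le c+c\int_s^t|\psi|$. For small $\delta_0$, (17) now yields
$$\limsup_{t\to\infty}\frac1t\int_T^t\eta^2\le\frac1{16}.\tag{19}$$
Since $\eta^2+|\varepsilon|^2=1$ and $|\psi|\le2|\varepsilon|$, we also have $t-s\le c+c\int_s^t|\varepsilon|$. By Young's inequality,
$$\int_s^t|\varepsilon|^2\ge\frac{t-s}{c}-c,\qquad t\ge s\ge T.\tag{20}$$

*Step 2: A cone condition.* We use the global coordinates $(\xi,b,L,E,D)$. Let $\Delta$ denote the difference of two solutions from $\mathcal N_T$, the second marked by a prime, and put
$$\mathsf h^2=|\Delta\xi|^2+\delta^{-1}\big(|\Delta b|^2+|\Delta L|^2\big),\qquad\mathsf v^2=\delta^{-1}|\Delta E|^2+|\Delta D|^2.$$
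We have $|\Delta X|\le c|\Delta b|$ and $\Delta Z=X\Delta L-X(\Delta b)^\times Z'$. Thus $\Delta X$, $\Delta Z$, $\Delta K$ and $\Delta\psi$ are all $O(\mathsf h+\mathsf v)$. From (8), (12) and (16),
$$
\begin{aligned}
|\Delta\dot b|+|\Delta\dot L|&\le c\delta(\mathsf h+\mathsf v),\\
\Delta\dot E&=[\Delta E,w^\times]-2\Delta E+O\big(\delta(\mathsf h+\mathsf v)\big),\\
\Delta\dot D&=-(I+b^\times)\Delta D+O\big(\sqrt\delta(\mathsf h+\mathsf v)\big).
\end{aligned}
$$
Equation (10) has the form
$$\dot\xi=\mathcal S(\omega,b)\xi+\eta e_0-\eta^2\xi+\mathcal F(\xi,E),\qquad e_0=(1,0),$$
where $\mathcal S$ is skew-symmetric and linear in $(\omega,b)$, and $\mathcal F$ is polynomial in $\xi$ and linear in $E$. Also $\xi\cdot\Delta\xi=-\xi'\cdot\Delta\xi=\frac12|\Delta\xi|^2$. Every unbounded coefficient above acts skew-symmetrically. Therefore
$$
\begin{aligned}
\tfrac d{dt}\mathsf h^2&=2(\Delta\eta)^2-(\eta^2+\eta'^2)|\Delta\xi|^2+O(\sqrt\delta)(\mathsf h^2+\mathsf v^2),\\
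\tfrac d{dt}\mathsf v^2&\le-2\mathsf v^2+c\sqrt\delta(\mathsf h^2+\mathsf v^2).
\end{aligned}\tag{21}
$$

Suppose that $\mathsf v(T)=0<\mathsf h(T)$, and let $\Theta=\mathsf v^2/\mathsf h^2$. While $\Theta\le1$, (21) prevents $\mathsf h$ from vanishing and gives
$$\dot\Theta\le-|\varepsilon|^2\Theta+c\sqrt\delta.$$
By (20), $\Theta\le c\sqrt\delta<1$. Consequently,
$$\mathsf h(t)>0\quad\text{and}\quad\mathsf v(t)\le\mathsf h(t)\qquad\text{for all }t\ge T.\tag{22}$$
The same calculation, with $\eta'=\eta$, proves (21) and (22) for the variational equation along a solution from $\mathcal N_T$.

*Step 3: Volume growth.* Fix $E(T)$ and $D(T)$, and let $\mathcal B$ be a bounded measurable part of the corresponding slice of $\mathcal N_T$. Let $\Phi_t$ be the smooth map sending $(\xi,b,L)(T)$ to $(\xi,b,L)(t)$. By (22), $\Phi_t$ is injective on $\mathcal B$, and its Jacobian $\mathcal J_t$ in the metric $\mathsf h$ is positive there.

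At a given time, choose twelve variations issued from the slice whose $(\xi,b,L)$ components are orthonormal. Summing the first line of (21) over them gives
$$\tfrac d{dt}\log\mathcal J_t=(1-\eta^2)-3\eta^2+O(\sqrt\delta).$$
By (19), $\liminf_{t\to\infty}t^{-1}\log\mathcal J_t\ge\frac12$ at every point of $\mathcal B$.

On the other hand, $S^3$ is compact and the nine coordinates $(b,L)$ move at bounded speed. By injectivity, $\int_{\mathcal B}\mathcal J_t=\operatorname{vol}\Phi_t(\mathcal B)$ grows at most like $t^9$. Fatou's lemma applied to $t^{-9}\mathcal J_t$ shows that $\mathcal B$ is null. By Fubini's theorem, so is $\mathcal N_T$. ∎

**Remark 1.** The exceptional set cannot be removed. By Proposition 3, $\lim\eta=\pm1$ is locally constant on the convergent states of the double cover. Hence, for any $\hat\beta(0)$ and $P(0)$, every path from $\xi$ to $-\xi$ contains a nonconvergent initial attitude. This is the familiar topological obstruction [12].

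**Remark 2.** Condition (9) does not involve the initial state. One tuning therefore covers bias errors arbitrarily larger than the bandwidth $k$. The result of [11] concerns a different filter and has no smallness condition, but it assumes the bounds on $P(t)$ that are conclusions here. We have not computed $\delta_0$, so we do not claim that the numerical tuning in [11] satisfies (9). The null set is taken in the joint space of $(\hat R(0),\hat\beta(0),P(0))$. Thus convergence from almost every initial estimate follows for almost every $P(0)$, rather than for each prescribed one.

**Remark 3.** The energy used for Proposition 2 is that of Mahony et al. [3] with a weight depending on the gains. Cone conditions are classical in invariant manifold theory [13], and the use of volume growth to prove almost global convergence follows the idea of Rantzer [14]. The cone condition is what lets us discard the strongly contracting gain directions before counting volume.

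## V. Anisotropic Tuning and Bias Runaway

A large bias error makes the estimate spin rapidly about the axis of $w$, and a slow motion of the body can steer this axis. We show that, when $Q_3$ is anisotropic, steering it around a small loop multiplies $|w|$ by a factor greater than one. The proof combines averaging and time-scale separation [15] with the loop construction of nonholonomic steering [16]. Divergence of the extended Kalman filter as a parameter estimator for linear stochastic systems was studied by Ljung [17].

**Theorem 2.** *Consider the system (4) and the filter (5) with any $q_1,q_2>0$ and any $Q_3>0$ that is not a multiple of the identity. For all $\Omega,\Lambda>0$, there are a smooth motion in $\mathcal M(\Omega,\Lambda)$ and a nonempty open set of initial states for which*
$$0<\liminf_{t\to\infty}t^{-2/3}|\tilde\beta(t)|\le\limsup_{t\to\infty}t^{-2/3}|\tilde\beta(t)|<\infty.$$

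*Proof.* Choose the body axes so that $N=\operatorname{diag}(1+s_1,1+s_2,1)$, where $S=\operatorname{diag}(s_1,s_2)\ge0$ and $S\ne0$. Let $J=e_3^\times$ and $\Pi=I-e_3e_3^\top$. Matrices supported on the plane $e_3^\perp$ are identified with $2\times2$ matrices. Constants in this proof may depend on the tuning and on the loop chosen below, but not on the starting time $t_0$.

*Step 1: Spinning coordinates.* Write $w=\rho u$, with $\rho$ large and $u$ a unit vector near $e_3$. Let $U=U(u)$ be the smallest rotation taking $e_3$ to $u$, and set
$$N_u=U^\top NU,\qquad n=\Pi N_ue_3,\qquad n_3=e_3^\top N_ue_3,\qquad\bar n=\tfrac12\operatorname{tr}[\Pi N_u].$$
From now on, $\tilde R,A,K,L$ stand for their conjugates $U^\top(\cdot)U$, and $\psi=\psi(\tilde R)$. These matrices obey (8) with $(w,\omega,N)$ replaced by $(\rho e_3,U^\top\omega,N_u)$ and with the extra term $[\,\cdot\,,U^\top\dot U]$. Moreover,
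$$U^\top\dot w=m+U^\top\dot\omega,\qquad m\triangleq\mu K^\top N_u\psi.$$

Define $\sigma=\tilde R^\top e_3$, which we take near $e_3$, and introduce coordinates by
$$
\begin{aligned}
\tilde R&=e^{\theta J}U(\sigma)^\top,\qquad A=e^{\theta J}Be^{-\theta J},\qquad\Pi L\Pi=\rho\ell,\qquad Le_3=d,\\
K&=K_0+e^{\theta J}C,\qquad K_0=-J\ell+e_3\kappa^\top,\qquad C=\Pi C.
\end{aligned}
$$
Put $x=(\sigma,B,C,\kappa,d)$ and $z=(u,\ell)$, using $\Pi\sigma$ and $\Pi u$ as charts. Then $(\theta,\rho,x,z)$ are coordinates on the full state space. They absorb every term of order $\rho$ into the phase $\theta$. For $(x,z,\omega)$ in a compact set and $|\dot\omega|\le1/\rho$,
$$
\begin{aligned}
\dot\theta&=-\rho+\vartheta+O(\rho^{-1}),&\dot x&=f+O(\rho^{-1}),\\
\dot z&=\rho^{-1}g+O(\rho^{-2}),&\tfrac d{dt}\log\rho&=\rho^{-1}m_3+O(\rho^{-2}).
\end{aligned}\tag{23}
$$
Here $\vartheta,f,g,m$ are smooth in $(\theta,x,z,\omega)$, periodic in $\theta$, and independent of $\rho$. Explicitly,
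$$
\begin{aligned}
f_\sigma&=\sigma\times U^\top\omega+\tilde R^\top\big((AN_u\psi)\times e_3\big),\\
f_B&=e^{-\theta J}\big(\mu(K+K^\top)+I-AN_uA\big)e^{\theta J}-\vartheta[J,B],\\
f_C&=e^{-\theta J}\Pi(de_3^\top-AN_uK)-\vartheta JC,\\
f_\kappa&=d-K^\top N_uAe_3,\qquad f_d=\mu(I-K^\top N_uK)e_3+\ell m,\\
g_u&=U\Pi m,\qquad g_\ell=\mu\Pi(I-K^\top N_uK)\Pi+\mathcal L_z(m),
\end{aligned}
$$
where the linear map $\mathcal L_z$ depends only on $z$ and collects the contributions of $\dot\rho$ and $\dot U$.

Let $\langle\cdot\rangle$ denote the mean over $\theta$. We have $\langle e^{\theta J}\rangle=e_3e_3^\top$ and $\langle e^{-\theta J}N_ue^{\theta J}\rangle=\bar N\triangleq\operatorname{diag}(\bar n,\bar n,n_3)$. With $p=\Pi Be_3$ and $a_3=B_{33}$, it follows that
$$
\begin{aligned}
\langle f_B\rangle&=\mu\big(Ce_3e_3^\top+e_3e_3^\top C^\top+2\kappa_3e_3e_3^\top\big)+I-B\bar NB-\langle\vartheta\rangle[J,B],\\
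\langle f_C\rangle&=-p\,e_3^\top N_uK_0-\bar n\Pi BC-\langle\vartheta\rangle JC,\\
\langle f_\kappa\rangle&=d-a_3K_0^\top N_ue_3-\bar nC^\top p,\\
\langle f_d\rangle&=\mu\big(e_3-\kappa_3K_0^\top N_ue_3-\bar nC^\top Ce_3\big)+\ell\langle m\rangle,
\end{aligned}\tag{24}
$$
where $K_0^\top N_ue_3=\ell Jn+n_3\kappa$. In particular, the set $\mathcal V=\{C=0,\ B=\operatorname{diag}(a,a,a_3)\}$ is invariant under $\langle f\rangle$.

Since $\langle\tilde R\rangle=e_3\sigma^\top$, we have
$$\langle\psi\rangle=-\tfrac12J\sigma,\qquad\text{and on }\mathcal V,\quad\langle m\rangle=\mu K_0^\top N_u\langle\psi\rangle.\tag{25}$$
To first order in $\Pi\sigma$, $\psi=(\sin\theta)e_3-\frac12(I+e^{\theta J})J\sigma$. On $\mathcal V$, at $\sigma=e_3$, this gives
$$\langle f_\sigma\rangle=JU^\top\omega-\tfrac12an.\tag{26}$$
If in addition $u=e_3$ and $\omega=\omega_3e_3$, it gives
$$\partial_\sigma\langle f_\sigma\rangle=-\big(\tfrac12a\bar nI+\omega_3J\big),\qquad\langle\vartheta\rangle=\omega_3.\tag{27}$$

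*Step 2: A family of equilibria.* For each $u$ near $e_3$, define $x_*(u)\in\mathcal V$ and $z_*(u)=(u,\ell)$ by
$$
\begin{aligned}
&\sigma=e_3,\qquad\ell=\big[J(N_u-nn^\top/n_3)J^\top\big]^{-1/2},\qquad\kappa_3=n_3^{-1/2},\qquad\Pi\kappa=-\ell Jn/n_3,\\
&a=\bar n^{-1/2},\qquad a_3=\sqrt{(1+2\mu\kappa_3)/n_3},\qquad d=(a_3/\kappa_3)e_3.
\end{aligned}
$$
The resulting gain $K_*=K_0$ satisfies $K_*^\top N_uK_*=I$. For a constant $\omega_3$, set
$$\omega_*(u)=U\big(\omega_3e_3-\tfrac12aJn\big).$$
By (24)–(26), $\langle f\rangle$, $\langle g\rangle$ and $\langle m\rangle$ all vanish at $(x_*(u),z_*(u),\omega_*(u))$.

*Step 3: Stability of these equilibria.* At $u=e_3$ and $\omega_3=0$, we have $n=0$ and $n_3=\kappa_3=1$. By (24) and (27), $\partial_x\langle f\rangle$ is block triangular in the order below. The eigenvalues of each diagonal block are the roots $\zeta$ of the polynomial shown.

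| Variables | Polynomial |
|---|---|
| $\Pi B\Pi$ | $\zeta+2\sqrt{\bar n}$ |
| $(p,\ Ce_3)$ | $(\zeta+\sqrt{\bar n}+a_3)(\zeta+\sqrt{\bar n})+\mu$ |
| $C\Pi$ | $\zeta+\sqrt{\bar n}$ |
| $\Pi\sigma$ | $\zeta+\sqrt{\bar n}/2$ |
| $(a_3,\kappa_3,d_3)$ | $(\zeta+a_3)(\zeta^2+2a_3\zeta+4\mu)$ |
| $(\Pi\kappa,\Pi d)$ | $\zeta^2+a_3\zeta+\mu$ |

Thus $\partial_x\langle f\rangle$ is Hurwitz at and near this point. Locally, $\langle f\rangle=0$ has a unique smooth solution $x=x^\circ(z,\omega)$. The implicit function theorem also applies within the invariant set $\mathcal V$, so $x^\circ\in\mathcal V$ by uniqueness. Let $G(z,\omega)$ and $\bar m(z,\omega)$ be the values of $\langle g\rangle$ and $\langle m\rangle$ at $x^\circ$.

Next, take $\omega=\omega_3e_3$. For $u=e_3$ and every nearby $\ell$, we have $x^\circ=x_*(e_3)$, and hence
$$G_u=0,\qquad G_\ell=\mu(\Pi-\ell JNJ^\top\ell).$$
So $\partial_zG$ is block triangular at $z_*(e_3)$. Its $\ell$ block is Hurwitz, because $JNJ^\top\ell$ has positive eigenvalues on $e_3^\perp$.

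To first order in $\Pi u$, we have $n=S\Pi u$ and $\Pi U^\top\omega=-\omega_3\Pi u$. By (25) and $K_*^\top N_u=K_*^{-1}$, we also have $G_u=\frac\mu2\ell^{-1}\Pi\sigma$ to first order. Solving (26)–(27) for $\Pi\sigma$ gives
$$\partial_uG_u=-\tfrac\mu2\,\ell^{-1}(a\bar nI+2\omega_3J)^{-1}(aS+2\omega_3J).$$
This $2\times2$ matrix has positive determinant for $\omega_3\ne0$. It has negative trace for small $\omega_3$, because $\operatorname{tr}[\ell^{-1}S]>0$.

Fix such a small $\omega_3$ with $0<\omega_3<\Omega/(2k)$. Both $\partial_x\langle f\rangle$ and $\partial_zG$ are then Hurwitz at the equilibrium with $u=e_3$. Choose a convex neighborhood of this equilibrium on which each Jacobian is contracting in a fixed quadratic norm.

*Step 4: The motion.* Near $e_3$, define the one-form
$$\alpha=-\kappa_3^{-1}(\Pi\kappa)\cdot U^\top du=n_3^{-1/2}(\ell Jn)\cdot U^\top du,$$
with the coefficients of Step 2. At $e_3$, $\ell=\operatorname{diag}(\ell_1,\ell_2)>0$ and
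$$d\alpha=(\ell_2s_1+\ell_1s_2)\,du_1\wedge du_2\ne0.$$
A sufficiently small, positively oriented circle $\Gamma$ around $e_3$ therefore has $\oint_\Gamma\alpha>0$ and $\oint_\Gamma|\alpha|\le\frac14$. We take it small enough that its equilibria lie inside the chosen neighborhood and $|\omega_*|\le\Omega/k$ on it. Parametrize $\Gamma$ smoothly with period $\frac32\oint_\Gamma\alpha$, and set
$$u_*(t)=\Gamma(\log t),\qquad\omega(t)=\omega_*(u_*(t)),\qquad t\ge t_0.$$
Then $|\dot u_*|+|\dot\omega|=O(1/t)$, so the acceleration bound holds for large $t_0$. By the choice of period,
$$\Big|\int_{t_0}^t\alpha_{u_*}(\dot u_*)-\tfrac23\log(t/t_0)\Big|\le\tfrac12.\tag{28}$$

*Step 5: Tracking.* Write $x_*,z_*$ for the equilibrium at $u_*(t)$. At time $t_0$, consider all states with
$$|\log(\rho t_0^{-2/3})|<\tfrac14,\qquad|x-x_*|+|z-z_*|<t_0^{-2/3}.$$
They form an open set. For large $t_0$ they also have $\mathcal P>0$. Indeed, $A>0$, and $L-\mu K^\top A^{-1}K$ has planar block $\rho\ell+O(1)$, bounded off-diagonal block, and last entry close to $\kappa_3(1+\mu\kappa_3)/a_3>0$.

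Follow such a solution while it remains in the chosen neighborhood and $|\log(\rho t^{-2/3})|<1$. For large $t_0$, (23) applies. Add to $x$ the mean-zero $\theta$-primitive of $f-\langle f\rangle$, divided by $\rho$. Add to $z$ and $\log\rho$ the corresponding primitives for $g$ and $m_3$, divided by $\rho^2$. The corrected variables, for which we keep the same names, satisfy (23) with $f,g,m_3$ replaced by their means and with remainders of the same orders.

Since $\frac d{dt}x^\circ(z,\omega)=O(t^{-2/3})$, contraction gives
$$\tfrac d{dt}\|x-x^\circ\|\le-c^{-1}\|x-x^\circ\|+ct^{-2/3}.$$
Hence $x-x^\circ=O(t^{-2/3})$, and
$$\dot z=\rho^{-1}G+O(t^{-4/3}),\qquad\tfrac d{dt}\log\rho=\rho^{-1}\bar m_3+O(t^{-4/3}).\tag{29}$$
Contraction in $z$ then gives
$$\tfrac d{dt}\|z-z_*\|\le-c^{-1}t^{-2/3}\|z-z_*\|+c/t.$$
Therefore $z-z_*=O(t^{-1/3})$ and $\dot u=O(1/t)$.

Let $\kappa_*=K_*^\top e_3$, evaluated at the current $u$. Since $K_*K_*^\top N_u=I$, (25) gives
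$$\kappa_*\cdot K_*^\top N_u\langle\psi\rangle=e_3\cdot\langle\psi\rangle=0.$$
At $x^\circ$, both $K_0-K_*$ and $\langle\psi\rangle$ are $O(|z-z_*|)$. Thus $\kappa_*\cdot\bar m=O(t^{-2/3})$, which means that $\bar m_3=\alpha_u(G_u)+O(t^{-2/3})$. By (29), in the chart $\Pi u$,
$$\tfrac d{dt}\log\rho=\alpha_u(\dot u)+O(t^{-4/3})=\alpha_{u_*}(\dot u_*)+\tfrac d{dt}\big[\alpha_{u_*}(u-u_*)\big]+O(t^{-4/3}).$$
Integrating and using (28), we obtain
$$|\log(\rho t^{-2/3})|\le\tfrac34+O(t_0^{-1/3}).$$
For large $t_0$, the solution therefore never leaves the region under consideration. Since $\big||b|-\rho\big|\le|\omega|$, shifting $t_0$ to zero completes the proof. ∎

**Corollary 1.** *Fix $q_1,q_2,\Omega,\Lambda>0$. There is $\bar q>0$ such that, for every $Q_3$ with $0<Q_3\le\bar qI$, the filter (5) for the system (4) is almost globally convergent along every motion in $\mathcal M(\Omega,\Lambda)$ if and only if $Q_3$ is a multiple of the identity.*

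*Proof.* As $q_3\to0$, we have $\delta\to0$ and $\lambda\to1$, so (9) holds for all small $q_3$. Apply Theorems 1 and 2. ∎

## VI. Conclusion

We studied the $SO(3)$-MEKF with noise-free matrix measurements, constant bias and isotropic process noise covariances. When the measurement covariance is small enough for the given velocity and acceleration bounds, its isotropy is necessary and sufficient for almost global convergence along all admissible motions. In the isotropic case, the filter therefore needs no curvature correction to converge. In the anisotropic case, neither a smaller covariance nor tighter positive bounds on the motion exclude bias runaway. The analysis does not cover isotropic tunings outside (9), noisy or sampled measurements, or variants of the MEKF with a different innovation or a covariance reset.

## Appendix: Supporting Results

### A. Proof of Proposition 1

*Lower bound.* Let $\varsigma(t)$ be the minimum of $z^\top\mathcal Pz$ subject to $z^\top\Sigma z=1$. A minimizer $z=(z_1,z_2)$ satisfies $\mathcal Pz=\varsigma\Sigma z$. The Riccati equation gives, almost everywhere,
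$$\dot\varsigma=(1-\varsigma^2)|z_1|^2-2\varsigma\mu\,z_1\cdot z_2+\mu^2|z_2|^2\ge(1-\varsigma-\varsigma^2)\big(|z_1|^2+\mu^2|z_2|^2\big).$$
This is at least $\mu/25$ when $\varsigma\le\frac35$. Hence $\mathcal P>\frac12\Sigma$ holds eventually, and it persists once it holds.

*Entry into (15).* Since $A>0$, we have $\operatorname{tr}[E(2E+E^2)]=\operatorname{tr}[E^2(I+A)]\ge|E|^2$. So (12) yields
$$\tfrac d{dt}|E|^2\le-|E|^2+4\mu^2|K|^2.\tag{30}$$
The nonnegative function $V_0=5\operatorname{tr}L/\mu+|E|^2/\mu^2$ then satisfies
$$\dot V_0\le15-|K|^2-|E|^2/\mu^2.$$
There are therefore arbitrarily late unit intervals on which $\int(|K|^2+|E|^2/\mu^2)\le16$. In such an interval, choose $t_0$ where the integrand is at most $16$.

By (8), $b$ and $L$ vary by at most $c$ on this interval. With $X_0=X(t_0)$,
$$X_0L=X_0\dot K+K+X_0\big((w-b(t_0))^\times+E\big)K.$$
Integrate this identity against a fixed smooth bump of unit mass supported in the interval, and integrate the first term by parts. The right side is $O(1)$, and the left side is $Z(t_0)+O(1)$. This proves (15) with an absolute constant $M\ge5$.

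*Persistence.* Suppose that (15) holds at $t_0$, and define
$$x=\lambda_{\max}(L)/r,\qquad y=|Lv|.$$
By (13), $x,y<M$ at $t_0$. Consider the maximal interval starting at $t_0$ on which
$$x<4M,\qquad y<2M,\qquad|K|<20M.\tag{31}$$
We improve each of these bounds.

On this interval, $|Z|\le9M$ by (13), and $E=O(\mu)$ by (30). The derivatives $\dot b,\dot L,\dot Z$ are $O(\mu)$, and (14) applies. From (12),
$$|D|\le2Me^{-(t-t_0)}+c\delta.\tag{32}$$
Hence $|K|\le11M+c\delta$. By (3),
$$\dot L=\mu\big(I-r^{-2}L^2-Lvv^\top L+O(|D|)\big).\tag{33}$$

Since $|\dot r|=\mu|\psi\cdot Kv|\le\mu(y+|D|)$, (33) gives
$$\dot x\le\frac\mu r\big(1-x^2+xy+c|D|\big).$$
When $x\ge3M$, the right side is at most $c\mu e^{-(t-t_0)}$. Thus $x\le3M+c\mu$.

To bound $y$, consider times when $y\ge M$. Then $|b|\ge y/x\ge\frac14$, so $\gamma\triangleq v^\top Lv\ge\frac1{34}$. Split $\psi$ into its components along and orthogonal to $b$. Using $Z^\top b=Lb$, we find
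$$\dot b=\mu\frac{\psi\cdot b}{|b|^2}Lb+\mu O\big(|v\times\psi|+|D|\big).$$
Also $\dot v=r^{-1}(I-vv^\top)\dot b$ and $|L|\le cr$. Together with (33), these give
$$\tfrac d{dt}y^2=2\mu\big(\gamma-r^{-2}v^\top L^3v-\gamma y^2\big)+2\mu h\,\psi\cdot b+\mu O\big(|v\times\psi|+|D|\big),$$
where
$$h=\frac{(Lv)^\top(L-\gamma I)(Lv)}{|b|^2}.$$
Chebyshev's inequality for the eigenvalues of $L$ gives $(v^\top Lv)(v^\top L^2v)\le|v|^2v^\top L^3v$, so $h\ge0$. The derivatives of $Lv$, $L$, $\gamma$ and $b$ are $O(\mu)$, and $|L|\le c|b|$. Hence $h=O(1)$ and $\dot h=O(\mu)$.

By (11), $2\psi\cdot b\le-\dot\Psi$. Since $2\gamma(1-y^2)\le-1$, we obtain
$$\tfrac d{dt}(y^2+\mu h\Psi)\le-\mu+c\mu\big(|v\times\psi|+|D|+\mu\big).$$
Integrate from the last time $s$ at which $y=M$, and use (14) and (32):
$$y(t)^2\le M^2+c\mu\delta^{-1/2}-\mu(1-c\sqrt\delta)(t-s)\le M^2+c\sqrt\delta.$$
For small $\delta_0$, all three bounds in (31) have been strictly improved. They therefore hold for all $t\ge t_0$, and (32) gives (16). ∎

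### B. Proof of Proposition 2

*The component of $Kb$ orthogonal to $b$ stays bounded.* This is the only step that uses the acceleration bound. Let $r_w=\sqrt{1+|w|^2}$, which is comparable to $r$, and set
$$e=w/r_w,\qquad p=\dot Ke,\qquad a=\dot Ae.$$
Regularity gives
$$|\dot w|\le c\lambda,\quad|\dot e|\le c\lambda/r,\quad|\dot K|\le cr,\quad|\dot A|\le c\mu r,\quad|Le|\le c.$$
Since $w\times e=0$, (8) and (12) also give
$$|w\times Ke|\le|p|+c,\qquad|w\times Ee|\le|a|+c\mu,\qquad|\dot K^\top e|\le c.\tag{34}$$
Every vector $z$ can be written as $z=(e\cdot z)e+r_w^{-2}\big(z-w\times(w\times z)\big)$. Hence
$$|\dot Az|\le|a||z|+c\mu\big(|z|+|w\times z|\big).\tag{35}$$

Differentiating the equations for $K$ and $A$, we obtain
$$
\begin{aligned}
\dot p&=-(w^\times+A)p-\dot AKe-\dot w\times Ke+\dot Le+\dot K\dot e,\\
\dot a&=-(w^\times+A+I)a-\dot AEe+[E,\dot w^\times]e+\mu p+\mu\dot K^\top e+\dot A\dot e.
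\end{aligned}
$$
Apply (35) to $z=Ke$ and $z=Ee$, and use (34). For small $\mu$,
$$\tfrac d{dt}|p|\le-\tfrac12|p|+c|a|+c\lambda,\qquad\tfrac d{dt}|a|\le-|a|+\mu|p|+c\lambda.$$
This comparison system is stable, uniformly for small $\mu$. So $|p|\le c\lambda$ for all sufficiently large $t$, and we consider only such times from now on.

By (34) and $w=b+\omega$, we get $|b\times Kb|\le c\lambda r$. Since also $|b\times Kb|\le c|b|^2$,
$$|b\times Kb|\le c\lambda|b|^2/r.\tag{36}$$

*Energy balance.* For $b\ne0$, let $g_0=b^\top Kb/|b|^2$. By (3), $b^\top Kb=b^\top(L+D)b$, so $\frac14\le g_0\le c$. Lagrange's identity and (36) give
$$\psi\cdot Kb=g_0\,\psi\cdot b+\frac{(b\times\psi)\cdot(b\times Kb)}{|b|^2}=g_0\,\psi\cdot b+O\big(\lambda|v\times\psi|\big).$$
We regularize $g_0$ as
$$g=\frac{b^\top Kb+\delta}{|b|^2+\delta}.$$
Then $\frac14\le g\le c$ and $|g-g_0||b|\le c\sqrt\delta$. By (12), $b^\top\dot Kb=O(\delta|b|^2)$. Together with $\dot b=O(\mu)$, this gives $\dot g=O(\sqrt\delta)$.

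Finally, let $V_1=|b|^2/\mu+g\Psi$. From (8) and (11),
$$\dot V_1=2\psi\cdot(Kb-gb)-2g\psi^\top A\psi+\dot g\Psi\le-\tfrac14|\psi|^2+c\sqrt\delta+c\lambda|v\times\psi|.$$
Since $V_1\ge0$, integration and (14) prove (17). ∎

### C. Proof of Proposition 3

Consider the region $|b|\le\frac12$, $|\varepsilon|\le\frac12$, in which $\frac12I\le L\le cI$. Let $\zeta=\psi+b$. By (3), $KL^{-1}b=b+O(\delta|b|)$. Therefore
$$\tfrac d{dt}\big(b^\top L^{-1}b\big)=\mu\big(|\psi+KL^{-1}b|^2-|\psi|^2-|L^{-1}b|^2\big)\le\mu\big(2|\zeta|^2-|b|^2/c\big).$$
In this region $\eta^2-|\varepsilon|^2\ge\frac12$. Since $\nu=\zeta+E\psi$, (11) gives
$$\tfrac d{dt}|\zeta|^2\le-|\zeta|^2+c\delta|\zeta||\psi|\le-\tfrac34|\zeta|^2+c\delta|b|^2.$$
Thus $V_2=b^\top L^{-1}b+4\mu|\zeta|^2$ satisfies $\dot V_2\le-\mu V_2/c$ for small $\delta_0$.

While the solution remains in the region, $|b|^2\le cV_2(t_1)\le c(b_0^2+\mu)$. For small $b_0$ and $\delta_0$, it therefore cannot reach $|b|=\frac12$. Nor can it reach $|\varepsilon|=\frac12$, since there $|\psi|=\sqrt3/2$ and (11) gives $\dot\Psi<0$. Hence $V_2$ decays exponentially for all $t\ge t_1$. So do $b$, $\psi$ and $\varepsilon$, because $|\varepsilon|\le|\psi|$ in the region. ∎
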